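# Measure Selection: The Rationality Principles Compatible with Representation Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Jaeger (1998) studied a transformation that makes a measure selection function representation independent, and stated that it preserves weak independence, irrelevant information and relativization. We show that it does not preserve relativization. For closed convex constraints we then give a transformation whose result satisfies all three principles, whether or not the original function satisfies any of them. It leaves the selection unchanged on an open dense class of constraint sets, and a variant also preserves continuity at sets of full dimension. Finally, we prove that obstinacy cannot be added, and thereby determine which combinations of Jaeger's five principles are compatible with representation independence.

## 1 INTRODUCTION

Probabilistic information rarely singles out one measure. Typically it leaves a set $J$ of measures on a state space $A$, and a rule is needed to select a preferred part $I(J)\subseteq J$. Entropy maximization $I_{me}$ and center of mass $I_{cm}$ are the standard examples. The former is characterized by a list of rationality principles (Shore & Johnson 1980, Paris & Vencovská 1990). Both rules, however, may change their answers when a state is merely split in two.

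Paris (1994) showed that no point-valued rule escapes this dependence on representation. For set-valued rules, Halpern and Koller (2004) proved, among other negative results, that representation independence excludes a default assumption of stochastic independence. Invariance can be recovered by supplying a reference measure, as in the recent work of Trésor, van de Laar and de Vries (2026), but then $J$ is no longer the only input. The strongest positive result we know of in which $J$ is the only input concerns the transformation $I\to\tilde I$ of Jaeger (1996). Theorem 4.9 of (Jaeger 1998) states that weak independence, irrelevant information and (for dimension independent $I$) relativization pass from $I$ to $\tilde I$. Obstinacy, strong independence and continuity are lost.

This paper improves that theorem and finds the limit of such improvements. Section 3 gives a counterexample to its relativization clause and analyzes how the principles interact. Section 4 constructs a transformation $I\to\hat I$ that yields all three principles without assuming any of them for $I$, and that can retain continuity at full-dimensional sets. Section 5 shows that representation independence, weak independence and obstinacy are jointly inconsistent.

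## 2 SELECTION FUNCTIONS AND THEIR PRINCIPLES

State spaces are finite. We write $\Delta A$ for the probability measures on $A$ and $Pw$ for the expectation of $w\in\mathbf R^A$. For $B\subseteq A$ we regard $\Delta B$ as a subset of $\Delta A$. Let $\mathcal K(A)$ be the compact space of nonempty closed convex subsets of $\Delta A$, with the Hausdorff metric derived from total variation distance. The sets of full dimension $|A|-1$ form an open subset $\mathcal K^\circ(A)$.

A *selection function* assigns to every $J\in\mathcal K(A)$, for every $A$, a nonempty set $I(J)\subseteq J$, and commutes with renamings of states. Jaeger also admits arbitrary $J$ and empty values. We keep to the customary domain of closed convex sets, on which $I_{me}$ and $I_{cm}$ always return an answer.

The principles refer to three operations.

- A map $\pi:A\to C$ sends $P\in\Delta A$ to its image $\pi_*P$. Put $\pi^*H:=\{P\mid\pi_*P\in H\}$. For surjective $\pi$ we call $\pi^*H$ a *refinement* of $H$.
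- For $J_1\subseteq\Delta B$ and $J_2\subseteq\Delta C$ with $B,C$ disjoint, $J_1\oplus J_2$ is the convex hull of $J_1\cup J_2$. It is described by the constraints $P|B\in J_1$ and $P|C\in J_2$, where, as usual, a constraint conditional on an event of probability zero is vacuous. We abbreviate $J\oplus\Delta\{z\}$ by $J\oplus z$.
- $J_1\sqcap J_2$ consists of all measures on $B\times C$ whose marginals lie in $J_1$ and $J_2$.

Following Jaeger (1998), put $K|B:=\{P|B\mid P\in K,\ P(B)>0\}$, and consider five principles.

*Relativization:* $I(J_1\oplus J_2)|B=I(J_1)$.

*Obstinacy:* $I(J)\subseteq J^*\subseteq J$ implies $I(J^*)=I(J)$.

*Strong independence:* $I(J_1\sqcap J_2)=\{P\otimes Q\mid P\in I(J_1),\ Q\in I(J_2)\}$.

*Weak independence:* for all $B'\subseteq B$ and $C'\subseteq C$,
$$\inf I(J_1\sqcap J_2)(B'\times C')=\inf I(J_1)(B')\cdot\inf I(J_2)(C'),$$
and likewise for suprema.

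*Irrelevant information:* the set of $B$-marginals of $I(J_1\sqcap J_2)$ is $I(J_1)$.

The function $I$ is *representation independent* if for every map $\pi$
$$J=\pi^*\pi_*J\quad\Longrightarrow\quad\pi_*I(J)=I(\pi_*J).\tag{1}$$
This is equivalent to Definition 4.3 of (Jaeger 1998), whose embeddings are the inverse image maps $\pi^{-1}$. Jaeger's transformation is $\tilde I(J):=\pi^*I(\pi_*J)$, where $\pi$ is the quotient map of the coarsest partition $S_J$ for which $J=\pi^*\pi_*J$.

Table 1 compares $\tilde I$ with the new transformation. Its first two rows come from (Jaeger 1998), with the relativization column corrected.

| | Relativization | Obstinacy | Strong indep. | Weak indep. | Irrelevant information | Continuity on $\mathcal K^\circ$ |
|---|---|---|---|---|---|---|
| $\tilde I_{me}$ | − | − | − | + | + | − |
| $\tilde I_{cm}$ | − | − | − | − | − | − |
| $\hat I_{me},\ \hat I_{cm}$ (Theorem 4.4(b)) | + | − | − | + | + | + |
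| $I(J)=J$ | + | + | − | − | + | + |

Table 1: Representation Independent Selection Functions

## 3 THE STRUCTURE OF CONSTRAINT SETS

### 3.1 THE DIFFICULTY

Throughout, $U:=\{(\frac12,\frac12)\}$. We begin with the relativization clause of Jaeger's theorem, whose proof was omitted in his paper.

**Example 3.1** Let $I$ be point-valued, let $H:=\{(p_1,p_2,p_3)\mid p_1=p_2\}=U\oplus3$, and let $J:=H\oplus4$. Then $I(H)=\{(x,x,1-2x)\}$ for some $x$. The partition $S_H$ is discrete, while $S_J$ merges the states 3 and 4. So $\tilde I(H)=I(H)$ and
$$\tilde I(J)=\{(x,\,x,\,y,\,1-2x-y)\mid0\le y\le1-2x\}.$$
If $0<x<\frac12$, as for $I_{me}$ and $I_{cm}$, the conditional distribution on $\{1,2,3\}$ varies with $y$. Hence $\tilde I(J)|\{1,2,3\}\ne\tilde I(H)$. If $x\in\{0,\frac12\}$, relativization already fails for $H=U\oplus3$, since one part receives probability zero. Thus $\tilde I$ violates relativization for every point-valued $I$.

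A natural remedy is to apply $I$ only to sets that cannot be decomposed, and to let the principles govern all other sets. The difficulty is that one set may have several decompositions. For instance, $U\sqcap U$ equals $U\oplus U$, with the summands placed on the two diagonals. Also, the constraints defining $H\sqcap H$ do not mention the state $(3,3)$, so that $H\sqcap H=G\oplus(3,3)$ for a set $G$ on eight states. Through relativization, weak independence then restricts the selection from $G$. We show that these are essentially the only kinds of interference.

### 3.2 PRIME SETS

A state is *null* for $J$ if it has probability zero throughout $J$. For $J$ without null states put
$$N(J):=\{w\in\mathbf R^A\mid Pw\ge0\text{ on }J,\text{ with equality at some strictly positive }P\in J\}.$$
Let $W(J)$ be the linear span of $N(J)$ and the constants.

**Lemma 3.2** The following hold for sets without null states.

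(i) $J=\{P\in\Delta A\mid Pw\ge0\text{ for all }w\in N(J)\}$.

(ii) For surjective $\pi$, $N(\pi^*H)=\{w\circ\pi\mid w\in N(H)\}$. The set $N(J_1\oplus J_2)$ consists of the functions whose two restrictions lie in $N(J_1)$ and $N(J_2)$. The set $N(J_1\sqcap J_2)$ consists of the functions $w_1(b)+w_2(c)$ with $w_i\in N(J_i)$.

**Proof:** (i) Let $P\in\Delta A\setminus J$. A relative interior point $P_0$ of $J$ is strictly positive. If $P$ is outside the affine hull of $J$, some $w$ has zero expectation on $J$ and $Pw<0$. Otherwise the open segment from $P_0$ to $P$ meets the relative boundary of $J$ in a strictly positive $P_1$. A supporting hyperplane at $P_1$ gives $w\in N(J)$ with $P_1w=0<P_0w$, and so $Pw<0$.

(ii) The claim for $\oplus$ follows from the definition. For the others, suppose that membership in $J$ depends only on the expectations of functions in a linear space $W'$ containing the constants. Let $w\in N(J)$ have $Pw=0$ at a strictly positive $P\in J$. For $v\perp W'$ and small $\delta$ we have $P\pm\delta v\in J$, whence $v\perp w$. Thus $w\in W'$.

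Elements of $N(\pi^*H)$ therefore have the form $w\circ\pi$, and elements of $N(J_1\sqcap J_2)$ the form $w_1(b)+w_2(c)$. In the latter case the minimal expectation is the sum of the two minima, and a shift of constants makes both zero. It remains to note that strictly positive measures have strictly positive images, admit strictly positive lifts, and have strictly positive products. $\square$

Discard the null states of $J$. Call two states *equivalent* if all $w\in N(J)$ agree on them, and call a state *free* if all $w\in N(J)$ vanish on it. A set is *reduced* if it has no null states and no two equivalent states. It then has at most one free state. A *core* is a reduced set without free states.

By Lemma 3.2, every $J$ has a decomposition, unique up to renaming,
$$J=\pi^*J^c\oplus\Delta F,\tag{2}$$
where $F$ is the set of free states, $\pi$ identifies equivalent non-free states, and $J^c$ is a core. Either term may be absent. The lemma also gives the following facts.

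- Refinement does not change the core.
- The core of $J_1\oplus J_2$ is $J_1^c\oplus J_2^c$, and the summands of a core are cores.
- $J_1\sqcap J_2$ is reduced iff both factors are. Its free states are the pairs of free states.

**Definition 3.3** A set $J$ on $n\ge2$ states is *prime* if it has no null state and, however the states are named, is none of the following:

(a) a refinement $\pi^*H$ of a set on fewer states;

(b) a *sum* $J_1\oplus J_2$;

(c) a *product* $J_1\sqcap J_2$, each factor having at least two states;

(d) a *punctured product*, meaning that $J\oplus z$ is a product $J_1\sqcap J_2$ for a new state $z$.

In all four cases the *constituents* $H,J_1,J_2$ have fewer than $n$ states.

**Lemma 3.4** For a fixed map, partition or identification of states, each of (a)–(d) defines a closed subset of $\mathcal K(A)$, on which the constituents depend continuously on $J$. For $|A|\ge2$, the prime sets are open and dense in $\mathcal K(A)$.

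**Proof:** To change the image of a measure, or one of its two marginals, by distance $\delta$, it suffices to move mass $\delta$. Hence refinement and $\sqcap$ are continuous, as is $\oplus$. All three are injective maps on compact spaces, so they are homeomorphisms onto closed sets. This proves the first claim. Having a null state is also a closed condition, so the primes form an open set.

The full-dimensional sets consisting of strictly positive measures are dense. Such a $J$ is not a sum. For every $w$, both $w-\min_JPw$ and $\max_JPw-w$ lie in $N(J)$, so $N(J)$ spans $\mathbf R^A$. Thus $W(J)$ and $W(J\oplus z)$ contain all functions, and Lemma 3.2(ii) excludes (a), (c) and (d). $\square$

Part (i) of the next theorem is a relative of the classical uniqueness of direct sum decompositions of convex bodies (see Schneider 2014).

**Theorem 3.5** Let $J=J_1\sqcap J_2$ be a reduced product on $A=B\times C$.

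(i) If $J=J_1'\sqcap J_2'$ is another product decomposition, then $A$ has four coordinates, possibly with one value only, and there are sets $J_{ij}$ on them with $J_i=J_{i1}\sqcap J_{i2}$ and $J_j'=J_{1j}\sqcap J_{2j}$.

(ii) If $J=H\oplus z$, then $H$ is not a product.

(iii) If $J=H_1\oplus H_2$, then either one summand has a single state, or all of $J_1,J_2,H_1,H_2$ are copies of $U$.

**Proof:** Choose a basis $1,w_1,\dots,w_d$ of $W(J)$. Put $e(a):=(w_1(a),\dots,w_d(a))$ and $e(P):=\sum_aP(a)e(a)$. Then $e$ is injective on $A$, the set $E:=e(A)$ affinely spans $\mathbf R^d$, and $P\in J$ iff $e(P)\in e(J)$.

A change of basis alters $e$ by an affine isomorphism. By Lemma 3.2(ii), one basis is composed of bases of $W(J_1)$ and $W(J_2)$. So there is a decomposition $\mathbf R^d=X_1\oplus X_2$ with respect to which both $E$ and $e(J)$ are Cartesian products, the two components of $e(b,c)$ encoding $b$ and $c$.

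(i) The second product gives $\mathbf R^d=Y_1\oplus Y_2$ in the same way. Every edge of the polytope $\operatorname{conv}E$ is parallel to some $X_i$ and to some $Y_j$. Since the edge directions span $\mathbf R^d$,
$$\mathbf R^d=\bigoplus_{i,j}X_i\cap Y_j.\tag{3}$$
Write vectors as arrays $(v_{ij})$, with the $X_i$-components as rows and the $Y_j$-components as columns. Both $E$ and $e(J)$ are closed under exchanging a row, or a column, between two elements. Combining these operations replaces a single entry. Both sets are therefore Cartesian products of their four projections. The projections of $E$ are the required coordinates, and $J_{ij}$ consists of the measures whose mean lies in the corresponding projection of $e(J)$.

(ii) The indicator of $z$ is not of the form $w_1(b)+w_2(c)$. Restriction thus maps $W(J)$ isomorphically onto $W(H)$, and $e$ also serves for $H$. Translate so that $e(z)=0$. Then $E=E_1+E_2$ with $0\in E_i\subseteq X_i$. Suppose that $H$ is a product. Then $E\setminus\{0\}$ is a Cartesian product with respect to some $Y_1\oplus Y_2$, with $Y_1,Y_2\ne0$.

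An edge of $\operatorname{conv}E_1$, translated by a nonzero vertex of $\operatorname{conv}E_2$, is an edge of $\operatorname{conv}E$ avoiding $0$. It is hence an edge of $\operatorname{conv}(E\setminus\{0\})$. The same holds with the indices exchanged, so (3) is valid again. Now rows may be exchanged within $E$, and columns within $E\setminus\{0\}$.

Some $v\in E$ has a nonzero second column. Replacing a zero row if necessary, we may assume that both its rows are nonzero. Setting the first row of $v$ to zero gives an element of $E\setminus\{0\}$. Its first column, combined with the second column of $v$, shows that $v$ stays in $E$ when $v_{11}$ is set to zero. The same holds for $v_{21}$. An exchange of rows between these two elements gives an element of $E\setminus\{0\}$ with zero first column. By symmetry there is also one with zero second column. Exchanging columns yields $0\in E\setminus\{0\}$, a contradiction.

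(iii) Let $D$ be the state space of $H_1$. For $w\in N(J_1)$, Lemma 3.2(ii) puts $w(b)1_D(b,c)$ in $N(J)$, so this function has the form $w_1(b)+w_2(c)$. Thus for all $c,c'$,
$$w(b)\,\big(1_D(b,c)-1_D(b,c')\big)\quad\text{does not depend on }b.\tag{4}$$
The symmetric statement holds for $N(J_2)$.

Suppose first that every line $\{b\}\times C$ with $b$ non-free, and every line $B\times\{c\}$ with $c$ non-free, lies within $D$ or within its complement. Lines of both kinds exist and cross, so all lie on the same side. They cover all states but at most one, which gives the first alternative.

Otherwise we may assume that $\chi:=1_D(\cdot,c)-1_D(\cdot,c')$ is nonzero at some non-free $b$. By (4), $\chi$ vanishes nowhere, so its values are $\pm1$, and every $w\in N(J_1)$ is a multiple of $\chi$. Since $J_1$ is reduced, $|B|=2$ and $\chi$ takes both signs. Consequently $D$ splits both $B\times\{c\}$ and $B\times\{c'\}$. One of $c,c'$ is non-free, so the symmetric argument gives $C=\{c,c'\}$ and $N(J_2)\subseteq\mathbf R\psi$, where $\psi(c)=1$ and $\psi(c')=-1$. Moreover, $D=\{\chi=\psi\}$.

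Take a sign $\sigma$ with $\sigma\chi\in N(J_1)$. The parts of $\sigma\chi$ on $D$ and on its complement are $\sigma(\chi\pm\psi)/2$, and both lie in $N(J)$. Evaluating them at $P\otimes Q$, where $P\in J_1$ has $P\chi=0$, gives $Q\psi=0$ for all $Q\in J_2$. So $J_2=U$, and symmetrically $J_1=U$. The summands of $U\sqcap U$ on the diagonals are copies of $U$. $\square$

**Corollary 3.6** Every core other than $U\oplus U$ is exactly one of the following: a prime, a sum, a product, a punctured product. The core $U\oplus U$ is not a punctured product. Every core has a unique finest decomposition into summands.

**Proof:** A summand with one state would make that state free. So (iii) leaves only $U\oplus U$ as both a sum and a product. Applied to $H_1\oplus(H_2\oplus z)$, it shows that a core that is a sum is not a punctured product. The remaining overlap is excluded by (ii). Finally, a core decomposes along a partition iff it is closed under conditioning on the blocks, and this property passes to common refinements of partitions. $\square$

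## 4 THE TRANSFORMATION

### 4.1 PLANS

We need a way of combining the selections from two factors that is associative and commutes with refinement. The set of product measures lacks the second property. We obtain both properties by recording, together with a selected set, a process that generates it. Interleaving such processes under a scheduler is standard for probabilistic automata (Segala 1995), and comparing them by their behavior in all contexts is the idea of probabilistic testing (Yi & Larsen 1992).

**Definition 4.1** A *plan* on $A$ is a finite rooted tree whose leaves are labeled by states. Each inner node is a *choice node*, or a *chance node* with a distribution on its children.

Plans $t_1,\dots,t_k$ are run together as follows. A token starts at each root. A controller, who sees all earlier moves, repeatedly picks a token that is not at a leaf and moves it to a child. The child is selected by the controller at a choice node, and by an independent draw at a chance node. For a payoff $w$ on tuples of final labels, $V(t_1,\dots,t_k;w)$ is the maximal expected payoff.

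The *outcome set* $O(t)\in\mathcal K(A)$ consists of the distributions that a randomizing controller can produce from $t$ alone. Its support function is $w\mapsto V(t;w)$. We use the following plans.

- $a$ is the single leaf labeled $a$.
- $t\vee s$ is a choice between $t$ and $s$.
- $\pi^*t$, for surjective $\pi$, replaces each leaf $c$ of $t$ by a choice among the states in $\pi^{-1}(c)$.
- $t\|s$ is the game tree of running $t$ and $s$ together, in which picking a token is a choice node. It is a plan on the product space.

We identify a plan $t$ with the function $(r,w)\mapsto V(t,r;w)$. Here $r$ ranges over plans on the sets $\{1,\dots,m\}$, and $w$ over payoffs with values in $[0,1]$. Let $\mathcal T(A)$ be the closure of the set of plans on $A$ in the Banach space of bounded functions of $(r,w)$.

**Lemma 4.2** $\mathcal T(A)$ is convex. The operations $\vee$, $\|$, $\pi^*$, $O$, and the inclusion $\mathcal T(B)\to\mathcal T(A)$ for $B\subseteq A$, are well defined and continuous on these spaces. Moreover:

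(i) $\vee$ and $\|$ are associative and commutative, and a single leaf is a unit for $\|$. Also $\pi^*(t\vee s)=\pi^*t\vee\pi^*s$, $\ \pi^*\rho^*t=(\rho\circ\pi)^*t$, and $\pi^*t\,\|\,\rho^*s=(\pi\times\rho)^*(t\|s)$.

(ii) For a new state $z$, the map $s\mapsto s\vee z$ is an isometry. For new states $z_1,z_2$, the element $(s_1\vee z_1)\|(s_2\vee z_2)$ equals $s\vee(z_1,z_2)$ for some $s$ on the states other than $(z_1,z_2)$.

(iii) $O$ takes convex combinations to Minkowski combinations, $O(t\vee s)=\operatorname{conv}(O(t)\cup O(s))$, and $O(\pi^*t)=\pi^*O(t)$. For $f,g\ge0$,
$$\max_{P\in O(t\|s)}P(f\otimes g)=\max_{P\in O(t)}Pf\cdot\max_{Q\in O(s)}Qg,\tag{5}$$
and the same holds for minima.

(iv) There is a continuous map $K\mapsto[K]$ from $\mathcal K(A)$ to $\mathcal T(A)$, commuting with renamings, with $O([K])=K$. For single measures, $[P]\,\|\,[Q]=[P\otimes Q]$.

**Proof:** Two changes of strategy never affect the payoff. First, a move at a choice node can be postponed until just before the next chance move of that token, or to the end if there is none. The controller simply remembers the intended move. Second, a chance move can be made as soon as it is available, and its result ignored until needed.

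By the second observation, a chance node at the root yields the convex combination of its subplans. So $\mathcal T(A)$ is convex. By the first, nested choices can be merged, and committing early to the next token to be moved is of no use. Hence $\vee$ is associative, and in any context $t\|s$ may be replaced by the pair $t,s$. The first observation also gives
$$V(\pi^*t,r;w)=V(t,r;w^\pi),\qquad w^\pi(c,y):=\max_{\pi(a)=c}w(a,y).$$
These facts prove (i) for finite plans.

Each operation is nonexpansive in each argument. For $\pi^*$ this is the last formula. For $\|$ use $V(t\|s,r;w)=V(t,s\|r;w)$. For inclusion restrict $w$, and for $O$ let $r$ be a leaf. For $\vee$, note that $V(t\vee s,r;w)$ is the largest of $V(t,r;w)$, $V(s,r;w)$ and, unless $r$ is a leaf, the value of first moving in $r$. Induction on $r$ gives
$$d(t\vee s,\ t'\vee s')\le\max\{d(t,t'),\,d(s,s')\},\tag{6}$$
where $d$ is the distance in $\mathcal T(A)$. So the operations extend to the closures, and it suffices to check identities on finite plans.

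(ii) Extending a payoff by zero at $z$ gives $V(s\vee z,r;w)=V(s,r;w)$. Together with (6), this proves the isometry. For $t_i=s_i\vee z_i$ we have
$$t_1\|t_2=(s_1\|t_2)\vee(t_1\|s_2)\vee(z_1,z_2).$$
Indeed, in any context a strategy for the right side is also one for the left side. Conversely, on the left side postpone the moves to $z_1$ and $z_2$ to the very end. Then the first move of either token enters $s_1$ or $s_2$, or else both tokens go to their $z_i$.

(iii) The first three claims follow from the support functions. For (5), use induction on the two trees. Let $\alpha,\beta\ge0$ be the two maxima on the right. Moving first in $t$ yields $\beta$ times the maximum or mean of the values of its children, which is $\alpha\beta$. Moving first in $s$ yields the same. For minima use a minimizing controller.

(iv) Let $[P]$ be one chance move with distribution $P$. The second observation gives the product formula, and shows that $P\mapsto[P]$ is nonexpansive. For finite $M$ put $[M]:=\bigvee_{P\in M}[P]$. Repeating an alternative changes nothing, so by (6) this map is nonexpansive for the Hausdorff distance. Extend it to compact sets by continuity. $\square$

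### 4.2 THE SELECTION FUNCTION

Suppose that for every prime $J\in\mathcal K(A)$ we are given $T(J)\in\mathcal T(A)$ with $O(T(J))\subseteq J$. Suppose also that $T$ commutes with renamings and that $T(U)=[U]$. We extend $T$ to all sets by recursion on the size of the core.

(T0) For $J$ as in (2), $T(J):=\pi^*T(J^c)\vee\bigvee_{a\in F}a$.

(T1) For a core that is a product, $T(J_1\sqcap J_2):=T(J_1)\|T(J_2)$.

(T2) For a core $J$ such that $J\oplus z$ is a product $J_1\sqcap J_2$, define $T(J)$ by $T(J)\vee z=T(J_1)\|T(J_2)$.

(T3) For a core that is a sum, with finest decomposition $H_1\oplus\dots\oplus H_k$,
$$T(J):=[u]\vee\bigvee_{H_i\text{ not a copy of }U}T(H_i).$$
Here $u$ is uniform on the states of those $H_i$ that are copies of $U$. Absent terms are omitted.

The formula in (T3) is trivially true for $k=1$, and so applies to every core.

**Theorem 4.3** These rules are consistent. The value of $T$ at a non-prime set on $n$ states depends only on its values at primes on fewer states. For all sets and all surjective $\pi$,
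$$T(\pi^*H)=\pi^*T(H),\qquad T(J_1\sqcap J_2)=T(J_1)\|T(J_2).\tag{7}$$
The rule $\hat I(J):=O(T(J))$ is a representation independent selection function satisfying relativization, weak independence and irrelevant information.

**Proof:** The recursion only refers to sets on fewer states. By induction on the size of the core, we show that it is unambiguous and that the product identity in (7) holds for reduced sets. With a one-state factor that identity is trivial.

In (T2), the set $J\oplus z$ is reduced and $z$ is a pair $(z_1,z_2)$ of free states. By (T0), $T(J_i)=s_i\vee z_i$ with $s_i$ on the other states. Lemma 4.2(ii) therefore gives exactly one solution $T(J)$.

Suppose that $J$, or $J\oplus z$, has two product decompositions. By Theorem 3.5(i), the induction hypothesis and Lemma 4.2(i), both lead to
$$T(J_{11})\|T(J_{12})\|T(J_{21})\|T(J_{22}).$$
By Corollary 3.6, the only core to which two of (T1)–(T3) apply is $U\sqcap U=U\oplus U$. There both rules give $[u]$, by Lemma 4.2(iv). A reduced product is either a core or a core with one free state added, so (T0)–(T2) give the product identity for it. This completes the induction.

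The first identity in (7) follows from (T0) and Lemma 4.2(i). For the second, discard null states and write the factors as refinements $\pi^*H_1$, $\rho^*H_2$ of reduced sets. Then use Lemma 4.2(i) and
$$\pi^*H_1\sqcap\rho^*H_2=(\pi\times\rho)^*(H_1\sqcap H_2).$$

Taking $g=1$ in (5) shows that the set of first marginals of $O(t\|s)$ is $O(t)$, and similarly for the second marginals. With this and Lemma 4.2(iii), each rule preserves the inclusion $O(T(J))\subseteq J$. The rules commute with renamings, so $\hat I$ is a selection function. By (7), the same observation gives irrelevant information, and (5) for indicator functions gives weak independence.

For surjective $\pi$, (7) gives $\hat I(\pi^*H)=\pi^*\hat I(H)$. Adding null states does not affect $\hat I$. Every map is a surjection followed by an inclusion, so (1) holds.

For relativization, (T0) and (T3) show that $\hat I(J)$ is the convex hull of $\Delta F$, of $\pi^*\{u\}$, and of the sets $\pi^*\hat I(H_i)$, where $H_i$ runs through the finest summands of $J^c$ other than copies of $U$. Let $J=J_1\oplus J_2$ with $J_1\subseteq\Delta B$, and condition these generators on $B$:

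- $\Delta F$ becomes $\Delta(F\cap B)$.
- Each $\pi^*\hat I(H_i)$ is unchanged or disappears, according as $H_i$ belongs to $J_1^c$ or to $J_2^c$.
- $\pi^*\{u\}$ becomes the corresponding set for $J_1$, or disappears if there is none.

These are exactly the generators of $\hat I(J_1)$. Conditioning takes the convex hull of a family of measures onto the convex hull of their conditionals. So $\hat I(J)|B=\hat I(J_1)$. $\square$

It remains to choose $T$ on the primes. For the continuous version we use the following theorem of Michael (1956). Let $\Phi$ be a lower semicontinuous map from a metric space to the nonempty closed convex subsets of a Banach space. Then every continuous selection of $\Phi$ on a closed subset extends to a continuous selection on the whole space.

**Theorem 4.4** Let $I$ be any selection function with closed convex values.

(a) There is a representation independent selection function $\hat I$ that satisfies relativization, weak independence and irrelevant information, and that agrees with $I$ on all prime sets.

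(b) Suppose that $I$ is continuous at every full-dimensional set, and let $\epsilon_n>0$ be given for each $n$. Then there is an $\hat I$ that is representation independent, satisfies the same three principles, and is continuous at every full-dimensional set. It agrees with $I$ on all primes on $n$ states, except possibly on full-dimensional ones at distance less than $\epsilon_n$ from a non-prime set.

**Proof:** For (a), apply Theorem 4.3 with $T(J):=[I(J)]$.

For (b), use the same definition on primes of less than full dimension. We choose the other values by induction on $n=|A|$, so that $T$ becomes continuous on $\mathcal K^\circ(A)$. The case $n=1$ is trivial.

Let $n\ge2$, and let $\mathcal S$ be the set of non-primes in $\mathcal K^\circ(A)$. There $T$ is already determined. Full-dimensional sets have no null states, so $\mathcal S$ is covered by the finitely many closed classes of Lemma 3.4. The constituents of a full-dimensional set are full-dimensional, and so are the summands of its core. In particular, none of these summands is $U$. On the four kinds of classes we therefore have, respectively,
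$$T(J)=\pi^*T(H),\qquad T(J)=T(J_1)\vee T(J_2),$$
$$T(J)=T(J_1)\|T(J_2),\qquad T(J)\vee z=T(J_1)\|T(J_2).$$
By Lemmas 3.4 and 4.2 and the induction hypothesis, $T$ is continuous on each class. In the last case we use the isometry of Lemma 4.2(ii). Hence $T$ is continuous on $\mathcal S$.

Let $\mathcal F$ consist of the $J\in\mathcal K^\circ(A)$ at distance at least $\epsilon_n$ from all non-primes, and put $T(J):=[I(J)]$ on $\mathcal F$. The sets $\mathcal S$ and $\mathcal F$ are disjoint and closed in $\mathcal K^\circ(A)$. On their union, $T$ is a continuous selection of
$$\Phi(J):=\{t\in\mathcal T(A)\mid O(t)\subseteq J\}.$$

By Lemma 4.2, the values of $\Phi$ are nonempty, closed and convex. To check lower semicontinuity, let $t\in\Phi(J)$, let $P$ be interior to $J$, and let $0<\delta<1$. The element $(1-\delta)t+\delta[P]$ is within $\delta$ of $t$. Its outcome set is a compact subset of the interior of $J$, and hence lies in every $J'\in\mathcal K(A)$ sufficiently close to $J$.

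Michael's theorem now extends $T$ to $\mathcal K^\circ(A)$. Replace the extension by the average of $\sigma^{-1}T(\sigma J)$ over all permutations $\sigma$ of $A$. This is again a continuous selection of $\Phi$. It commutes with renamings and is unchanged on $\mathcal S\cup\mathcal F$. The induction is complete, and Theorem 4.3 applies. $\square$

The exception in (b) cannot be removed. On two states, the sets $\{p_1\le1-\epsilon\}$ with small $\epsilon>0$ are prime, and $I_{me}$ selects $U$ from each. Continuity would force the selection $U$ from the whole simplex. By (1), each state of an unconstrained three-element space would then have probability $\frac12$.

**Example 4.5** Take $\hat I_{cm}$ as in part (a). For two logically independent events with $P(E_1)\in[0.6,0.9]$ and $P(E_2)\in[0.1,0.4]$, both factors are prime. We obtain the point values $P(E_1)=\frac34$, $P(E_2)=\frac14$ and $P(E_1\cap E_2)=\frac3{16}$. In Example 3.1 we obtain $\hat I(H)=H$ and $\hat I(J)=J$. The conditional constraint there thus leads to no conclusion about the probability of its condition, and relativization is restored.

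## 5 WHAT CANNOT BE ADDED

Both $\tilde I_{me}$ and $\hat I_{me}$ lack obstinacy. We now show that no other construction can supply it. The proof uses only finitely many polytopes and assumes nothing about the form of the selected sets.

**Theorem 5.1** No selection function is representation independent, obstinate and weakly independent.

**Proof:** Suppose that $I$ is all three. Obstinacy, applied twice with $J^*=J\cap J'$, gives a rule familiar from cumulative logic (Kraus, Lehmann & Magidor 1990):
$$I(J)\subseteq J'\ \text{ and }\ I(J')\subseteq J\quad\Longrightarrow\quad I(J)=I(J').\tag{8}$$

Let $L_x:=\{P\in\Delta\{0,1\}\mid P(1)\ge x\}$ and $l(x):=\inf I(L_x)(\{1\})$. Then $l(x)\ge x$.

Suppose that the binary variables $Z,X_1,\dots,X_k$ on some state space jointly take all $2^{k+1}$ values. Let $J(x;X_1,\dots,X_k)$ be defined by $P(Z=1)=\frac12$ and $P(X_j=1)\ge x$ for all $j$. This set $J$ is a refinement of $U\sqcap L_x\sqcap\dots\sqcap L_x$. By (1) and weak independence, for $c=0,1$,
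$$\begin{aligned}\inf I(J)(Z=c,\ \text{all }X_j=1)&=\tfrac12\,l(x)^k,\\ \sup I(J)(Z=c,\ \text{all }X_j=0)&=\tfrac12\,(1-l(x))^k.\end{aligned}\tag{9}$$

We first show that $l(\frac14)=1$. On $\{0,1\}^7$, with coordinates $Z,X_1,\dots,X_6$, put
$$Y:=\begin{cases}\min_jX_j&\text{if }Z=1,\\ \max_jX_j&\text{if }Z=0.\end{cases}$$
The pair $(Z,Y)$ takes all four values. Let $J:=J(\frac18;X_1,\dots,X_6)$ and $J':=J(\frac14;Y)$.

For $P\in I(J)$, (9) gives
$$P(Y=1)\ge P(Z=0,\ \text{some }X_j=1)\ge\tfrac12\big(1-(\tfrac78)^6\big)>\tfrac14.$$
For $P\in I(J')$ and every $j$, it gives
$$P(X_j=1)\ge P(Z=1,\ Y=1)\ge\tfrac18.$$
So $I(J)=I(J')$ by (8). The events $\{Z=1,Y=1\}$ and $\{Z=0,Y=0\}$ are covered by (9) for both $J$ and $J'$. With $\lambda:=l(\frac18)$ we get
$$\lambda^6=l(\tfrac14),\qquad(1-\lambda)^6=1-l(\tfrac14).$$
Thus $\lambda^6+(1-\lambda)^6=1$, which forces $\lambda\in\{0,1\}$. Since $\lambda\ge\frac18$, we have $\lambda=1$ and $l(\frac14)=1$.

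Now take $\{0,1\}^2$ with coordinates $Z,X$, and put $X':=X+Z\bmod2$. Let $J:=J(\frac14;X)$ and $J':=J(\frac14;X')$. By (9), every $P\in I(J)$ has $P(X=1)=1$, and hence $P(X'=1)=\frac12$. Symmetrically, every $P\in I(J')$ has $P(X'=1)=1$ and $P(X=1)=\frac12$. The premises of (8) hold, but $I(J)$ and $I(J')$ are nonempty and disjoint. $\square$

**Theorem 5.2** A subset of the five principles of Section 2 is satisfied by some representation independent selection function if and only if it contains neither strong independence nor both of obstinacy and weak independence.

**Proof:** There are two maximal such subsets. Relativization, weak independence and irrelevant information are realized by Theorem 4.4. Relativization, obstinacy and irrelevant information are realized by $I(J)=J$.

By Theorem 5.1, it remains to exclude strong independence. This is in substance due to Halpern and Koller (2004), and we give the short argument for the present definitions. Strong independence makes $I(U\sqcap\Delta C)$ the set of all $(\frac12,\frac12)\otimes Q$ with $Q\in I(\Delta C)$. The constraint set, and hence the selection, is invariant under permuting just one of the two copies of $C$. So each such $Q$ is uniform. This contradicts (1) for a surjection from three states onto two. $\square$

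## 6 CONCLUSION

Relativization, weak independence and irrelevant information can be had together with representation independence, and they leave the selection on prime sets free. Center of mass, which violates two of them, can be equipped with all three just as entropy maximization can. Neither of the two remaining principles can be added.

Continuity can also be retained at all full-dimensional constraint sets, including those in Jaeger's example of its loss. Our proof of this is an existence proof, and it does not cover sets of lower dimension. Whether continuity is attainable at those sets as well remains open.

## References

Halpern, J. Y. & Koller, D. (2004), 'Representation dependence in probabilistic inference', *Journal of Artificial Intelligence Research* **21**, 319–356.

Jaeger, M. (1996), Representation independence of nonmonotonic inference relations, *in* 'Proceedings of KR'96', pp. 461–472.

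Jaeger, M. (1998), Measure selection: Notions of rationality and representation independence, *in* 'Proceedings of UAI-98'. arXiv:1301.7387.

Kraus, S., Lehmann, D. & Magidor, M. (1990), 'Nonmonotonic reasoning, preferential models and cumulative logics', *Artificial Intelligence* **44**, 167–207.

Michael, E. (1956), 'Continuous selections I', *Annals of Mathematics* **63**, 361–382.

Paris, J. B. (1994), *The Uncertain Reasoner's Companion*, Cambridge University Press.

Paris, J. & Vencovská, A. (1990), 'A note on the inevitability of maximum entropy', *International Journal of Approximate Reasoning* **4**, 183–223.

Schneider, R. (2014), *Convex Bodies: The Brunn–Minkowski Theory*, 2nd edn, Cambridge University Press.

Segala, R. (1995), Modeling and Verification of Randomized Distributed Real-Time Systems, PhD thesis, MIT.

Shore, J. & Johnson, R. (1980), 'Axiomatic derivation of the principle of maximum entropy and the principle of minimum cross-entropy', *IEEE Transactions on Information Theory* **26**(1), 26–37.

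Trésor, R., van de Laar, T. & de Vries, B. (2026), Reformulation invariance and the axiomatic foundations of inference. arXiv:2606.21551.

Yi, W. & Larsen, K. G. (1992), Testing probabilistic and nondeterministic processes, *in* 'Protocol Specification, Testing and Verification XII', pp. 47–61.
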